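# Approximating the SVD and Every Generalized Low-rank Regularizer with Logarithmically Many Matrix Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized low-rank regularization (LRR) penalizes a matrix $S$ by $\sum_i h(\sigma_i(S))$ with $h$ concave. To avoid the singular value decomposition (SVD), Li et al. (2025) approximate this penalty by matrix products, using Gaussian probes and a series expansion of $h$. We determine how many products the task needs.

We give a randomized, branch-free program that takes any real $m\times n$ matrix with $m\le n$ and spectral norm at most 1. With probability at least $1-1/n$, it computes the entire SVD to backward error $\varepsilon$. It consists of $O(\log(n/\varepsilon))$ matrix products, entrywise products, transpositions and linear combinations on matrices of size $O(n)$, and it needs $O(\log(n/\varepsilon))$ bits of precision. The value, gradient and proximal map of any generalized LRR then follow, in the backward-error sense, from $m$ scalar evaluations each.

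For square matrices the count is optimal among such programs up to a constant factor, already for the nuclear norm. In contrast, schemes that form a fixed polynomial in $S$ need $\Omega(\varepsilon^{-1/6})$ products for some concave penalties. The results are theoretical, and the constants are large.

## 1 Introduction

Many learning and imaging problems ask for a matrix that fits the data and has low rank. A common device is to add a generalized LRR term $\mathcal R(S)=\sum_i h(\sigma_i(S))$ to the loss. The choice $h(x)=x$ gives the nuclear norm. Strictly concave choices, such as the Schatten-$p$, Laplace and logarithmic penalties, shrink the large singular values less.

The direct way to evaluate $\mathcal R$ and its gradient is the SVD, whose standard algorithms are long sequential computations. Parallel hardware favors short sequences of large matrix products. For the nuclear norm such a sequence exists: the Newton–Schulz iteration reaches accuracy $\varepsilon$ in $O(\log(n/\varepsilon))$ products.

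Li et al. [2025] extend this approach to general $h$. They expand $h$ in a Taylor or Laguerre series and estimate each term with Gaussian probes. The cost then grows with the truncation degree, and their error bound asks for a number of probes proportional to $\varepsilon^{-2}$.

This raises a basic question. Measured in matrix products, is a general regularizer more expensive than the nuclear norm, and is the SVD more expensive than both?

We show that all three have the same cost up to a constant factor. The main idea is to use a Gaussian probe to *locate* the spectrum instead of averaging over it. One probe and $O(\log n)$ products reveal the response of $n^2$ spectral filters. Only $O(n)$ of these filters are needed, and they can all be applied at once, one in each column of a matrix. Our contributions are as follows.

1. We compute the SVD of a matrix of norm at most 1, to backward error $\varepsilon$ and with high probability, in $O(\log(n/\varepsilon))$ branch-free steps at logarithmic precision (Theorem 1). To our knowledge, earlier algorithms at comparable precision need either a further factor $\log n$ in depth or a further factor $n$ in work.
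2. The same program serves every generalized LRR. It yields the value, and the gradient and proximal map at a nearby matrix (Theorem 2).
3. Every randomized program of this kind needs depth $\Omega(\log(m/\varepsilon))$, even for the nuclear norm (Theorem 3).
4. For some concave penalties, every expansion with input-independent coefficients needs $\Omega(\varepsilon^{-1/6})$ products, however the expansion is chosen and evaluated (Theorem 4).

## 2 Related Work

### 2.1 SVD-free Low-rank Regularization

Iterations that use only matrix products are classical for the inverse, the square root and the polar factor [Higham, 2008]. Recent work tunes their coefficients [Amsel et al., 2025; Yang et al., 2026] and applies the polar factor to low-rank training [González-Martínez and Liu, 2026]. Each such iteration computes one special function.

For a general function one usually evaluates an approximating polynomial, as Li et al. [2025] do. A polynomial of degree $d$ costs $O(\sqrt d)$ products [Paterson and Stockmeyer, 1973].

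### 2.2 Computing the SVD with Matrix Products

Let $O(n^\omega)$ be the cost of one product, and take $\varepsilon=1/\mathrm{poly}(n)$. There are three main approaches.

*Exact algebra.* Keller-Gehrig [1985] builds a Krylov basis in $O(\log n)$ products and obtains the characteristic polynomial from it. Such bases are exponentially ill-conditioned for symmetric matrices [Beckermann, 2000], so this does not give an algorithm at logarithmic precision.

*Spectral bisection.* These methods split the spectrum with a sign iteration and recurse [Nakatsukasa and Higham, 2013; Banks et al., 2023]. They use $\tilde O(n^\omega)$ operations, and Shah [2025] obtains nearly optimal precision for Hermitian matrices. Each of the logarithmically many levels runs its own sign iteration, which gives order $\log^2 n$ products in sequence.

*Simulated phase estimation.* The closest earlier work is that of Ben-Or and Eldar [2018], who isolate eigenvectors with random powers of a matrix exponential. Their algorithm is stable and has the depth of $O(\log n)$ products, but its work is $\tilde O(n^{\omega+1})$.

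Theorem 1 has the depth of the third approach and the work of the second. It borrows several ideas:

- Random powers come from Ben-Or and Eldar, and their use for hashing frequencies from sparse Fourier transforms [Hassanieh et al., 2012].
- Locating eigenvalues through the autocorrelation of one vector is the idea of filter diagonalization [Wall and Neuhauser, 1995].
- The doubling construction is Keller-Gehrig's, and the dyadic filters follow phase estimation [Kitaev, 1995].

What is new is that a constant number of squaring chains is made to serve all singular vectors, without branching and at logarithmic precision.

## 3 Methodology

### 3.1 Notations and Problem Statement

**Notations.** The input is $S\in\mathbb R^{m\times n}$ with $m\le n$ and spectral norm $\|S\|\le1$. The accuracy is $\varepsilon\in(0,1]$. We write $\circ$ for the entrywise product, $e(x)=\exp(2\pi\mathrm i x)$, and $|x|_{\mathbb T}$ for the distance from $x$ to the nearest integer. A *penalty* is a concave nondecreasing $h:[0,\infty)\to\mathbb R$ with $h(0)=0$. All constants $c,C$ and all implied constants are absolute.

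**Problem statement.** A *matrix program* is a fixed sequence of steps. It starts from $S$, from constant matrices, and from random matrices independent of $S$. Each step forms one of
$$XY,\qquad X\circ Y,\qquad X^\top,\qquad aX+bY$$
from earlier matrices, where $a,b$ are constants. There are no branches, comparisons or divisions. For fixed randomness, every output entry is therefore a polynomial in the entries of $S$.

The *depth* is the largest number of products, of either kind, on a path from input to output. A run *with $B$ bits* rounds all starting values and the result of each step to multiples of $2^{-B}$, and keeps them below $2^B$ in magnitude.

Complex matrices are stored as pairs of real ones. Concatenation, row and column sums, prefix sums, shifts and column scalings take $O(1)$ steps, using constant 0/1 matrices.

We call $(\hat U,\hat\sigma,\hat V)$ an **$\varepsilon$-SVD** of $S$ if $\hat\sigma_1>\dots>\hat\sigma_m>0$ and there are $U\in\mathbb R^{m\times m}$ and $V\in\mathbb R^{n\times m}$ with orthonormal columns such that $S'=U\,\mathrm{diag}(\hat\sigma)V^\top$ satisfies
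$$\|S'-S\|_F\le\varepsilon,\qquad \|\hat U-U\|_F\le\varepsilon,\qquad \|\hat V-V\|_F\le\varepsilon. \tag{1}$$
Backward error is the appropriate notion here. Singular vectors are discontinuous in $S$, and so is the gradient of the nuclear norm.

**Parameters.** Let $N$ be the least power of two with $N\ge\max(n,N_0)$, where $N_0$ is a sufficiently large absolute constant. Set
$$L=N^2,\quad \delta=\frac{\varepsilon}{8N},\quad \gamma=\frac{\delta^2}{N^{10}},\quad K=\lceil14\log_2(1/\gamma)\rceil,\quad \beta=0.61^K.$$
Then $\gamma\le N^{-12}$ and $K=O(\log(n/\varepsilon))$, with the logarithm read as at least 1. The map $\mathrm{nm}(x)=x/\sqrt{\|x\|^2+\beta}$ is applied to matrices column by column.

### 3.2 From One Probe to All Singular Vectors

All proofs are given in the Appendix.

#### Iterative primitives

We use three nonpolynomial operations, each a constant number of times. Standard iterations turn them into matrix programs.

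**Proposition 1.** *Let $\kappa,\eta\in(0,\frac12]$. Each of the following can be computed to error $\eta$ in $O(\log\frac1{\kappa\eta})$ steps:*

*(a) the entrywise comparison $\mathbf 1[x>0]$, for $\kappa\le|x|\le1/\kappa$;*

*(b) the entrywise map $x^{-1/2}$, for $\kappa\le x\le1/\kappa$;*

*(c) $\exp(\mathrm iH)$, for real symmetric $H$ with $\|H\|\le1/\kappa$.*

*For matrices of size $O(N)$, this remains true if the argument and every step are perturbed by at most $(\kappa\eta/N)^C$ per entry.*

#### Separating and hashing the spectrum

Let $G$ be a standard Gaussian matrix, and put $\tilde S=S+\delta G$ and $A=\tilde S\tilde S^\top$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_i$. Put $\lambda_{m+1}=0$.

**Proposition 2.** *With probability at least $1-3N^{-2}$,*
$$\|\tilde S-S\|_F\le\varepsilon/4,\qquad\|A\|\le2,\qquad\lambda_i-\lambda_{i+1}\ge\gamma\quad(1\le i\le m). \tag{2}$$

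From now on we assume (2). Draw $t$ uniformly from $[0,1/\gamma]$, and set
$$W=\exp(2\pi\mathrm i\,tA),\qquad W_k=W^{2^k}.$$
Then $Wu_i=e(\phi_i)u_i$ with $\phi_i=t\lambda_i$. For $i\ne j$, the difference $\phi_i-\phi_j$ is uniform on an interval of length at least 1. Hence
$$\phi_i-\phi_j \bmod 1\ \text{ has density at most }2. \tag{3}$$
Even tightly clustered eigenvalues are thus scattered around the circle.

#### Scanning $N^2$ filters at once

Draw $g\sim\mathcal N(0,I_m)$ and put $g_i=u_i^\top g$. We use the Dirichlet kernel
$$D(x)=\frac1L\sum_{l=0}^{L-1}e(lx)=\prod_{k=0}^{\log_2L-1}\frac{1+e(2^kx)}2. \tag{4}$$
For each *cell* $c\in\mathbb Z/L\mathbb Z$, define the filtered probe and its energy by
$$x(c)=\sum_i g_iD(\phi_i-c/L)\,u_i,\qquad E(c)=\|x(c)\|^2.$$
There are too many vectors $x(c)$ to form them all, but their energies are cheap.

**Proposition 3.** *All $L$ energies, arranged as an $N\times N$ matrix, can be computed from $W$ and $g$ in $O(\log N)$ steps.*

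Draw $\tau$ uniformly from $[N^{-1/3},2N^{-1/3}]$. Call a cell $c$ *marked* if $E(c-1)<\tau<E(c)$. For $1\le j\le2N$, let $\omega_j=e(-c_j/L)$ if there is a $j$th marked cell $c_j$, and let $\omega_j=0$ otherwise.

**Proposition 4.** *Almost surely, at most $2m$ cells are marked. The vector $(\omega_j)$ can be computed from the energies by $O(1)$ steps and $O(1)$ entrywise comparisons. Apart from comparing $E$ with $\tau$, these compare integers.*

By (4), all the vectors $x(c_j)$ can now be formed together. Every column is multiplied by the same matrices $W_k$, and only the scalars $\omega_j^{2^k}$ differ.

#### Purifying the columns

For most $i$, one normalized column $y_j$ is already a rough approximation of $u_i$. Then $y_j^*W_ky_j$ approximates $e(2^k\phi_i)$ equally well for every $k$. These numbers define a second, much longer filter, given in line 6 of Algorithm 1. We call its normalized outputs *candidates*.

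**Proposition 5.** *For each $i$ there is an event $\mathcal I_i$, determined by $(t,g)$, of probability at least $1-6N^{-1/6}$, with the following property. If $\mathcal I_i$ holds and $\|g\|^2\le2N$, then almost surely some candidate $z$ satisfies $|u_i^\top z|^2\ge1-\gamma^6/10$.*

Twenty independent rounds therefore find every $u_i$. To discard the useless candidates, we compute
$$\nu(z)=z^*Az,\qquad\rho(z)=\|Az-\nu(z)z\|^2+1-\|z\|^2.$$

**Proposition 6.** *Let $\|z\|\le1$.*

*(a) If $|u_i^\top z|^2\ge1-\gamma^6/10$ for some $i$, then $\rho(z)<\gamma^6$.*

*(b) If $\rho(z)<2\gamma^6$, then for some $i$ we have $|\nu(z)-\lambda_i|\le2\gamma^3$ and $\|zz^*-u_iu_i^\top\|\le7\gamma^2$.*

### 3.3 Algorithm and Convergence Analysis

**Algorithm 1: SVD by matrix products**

1. Form $\tilde S=S+\delta G$ and $A=\tilde S\tilde S^\top$.
2. Run lines 3–6 twenty times, each time with fresh $t,g,\tau$.
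3. Form $W_0=\exp(2\pi\mathrm i\,tA)$ and $W_{k+1}=W_k^2$ for $k<K$.
4. Compute the energies and the numbers $\omega_1,\dots,\omega_{2N}$.
5. Set $X=g\mathbf 1^\top$. For $k=0,\dots,\log_2L-1$, update
$$X\leftarrow\tfrac12\big(X+W_kX\,\mathrm{diag}_j(\omega_j^{2^k})\big).$$
6. Set $Z=Y=\mathrm{nm}(X)$, with columns $y_j$. For $k=0,\dots,K-1$, update
$$Z\leftarrow\tfrac12\big(Z+W_kZ\,\mathrm{diag}_j(\overline{y_j^*W_ky_j})\big).$$
The columns of $\mathrm{nm}(Z)$ are the candidates of this round.
7. Draw $\tau'$ uniformly from $[\gamma^6,2\gamma^6]$, and accept the candidates with $\rho(z)<\tau'$. Keep one for each eigenvalue, ordered by decreasing $\nu$. Call them $z_1,\dots,z_m$.
8. Draw $g'\sim\mathcal N(0,I_m)$. Let $\hat u_i$ be $\mathrm{Re}(z_iz_i^*g')$ scaled to unit length. Return $\hat u_i$, $\hat\sigma_i=\|\tilde S^\top\hat u_i\|$ and $\hat v_i=\tilde S^\top\hat u_i/\hat\sigma_i$.

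**Theorem 1.** *With the primitives of Proposition 1, Algorithm 1 is a matrix program of $O(\log(n/\varepsilon))$ steps on matrices with $O(n)$ rows and columns. For every $S$ with $\|S\|\le1$, it returns an $\varepsilon$-SVD with probability at least $1-1/N$. The same holds when it is run with $O(\log(n/\varepsilon))$ bits.*

**Theorem 2.** *Let $(\hat U,\hat\sigma,\hat V)$ be an $\varepsilon$-SVD of $S$, let $S'$ be as in (1), and let $h$ be any penalty.*

*(a) Value: $\big|\sum_ih(\hat\sigma_i)-\mathcal R(S)\big|\le m\,h(\varepsilon)$.*

*(b) Gradient: if $h$ is differentiable at each $\hat\sigma_i$, then $\mathcal R$ is differentiable at $S'$ and*
$$\big\|\hat U\,\mathrm{diag}(h'(\hat\sigma))\hat V^\top-\nabla\mathcal R(S')\big\|_F\le3\varepsilon\,\|\nabla\mathcal R(S')\|.$$

*(c) Proximal map: if $p_i$ minimizes $\frac12(x-\hat\sigma_i)^2+h(x)$ over $x\ge0$, then $\hat U\,\mathrm{diag}(p)\hat V^\top$ is within Frobenius distance $6\varepsilon$ of a global minimizer of $\frac12\|X-S'\|_F^2+\mathcal R(X)$.*

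**Remarks.**

1) The program does not depend on $h$, on the rank of $S$, or on its spectral gaps. Besides $G$, it uses 21 Gaussian vectors at every accuracy.

2) The gradient is an explicit output. To use it in automatic differentiation, add its inner product with the matrix variable to the loss and treat it as a constant. We make no claim about backpropagation through the loops.

3) Given the constants and random numbers, the arithmetic work is $O(n^\omega\log(n/\varepsilon))$ and the arithmetic depth is $O(\log n\,\log(n/\varepsilon))$.

4) The symmetric eigenproblem is included, after a shift and scaling that make $S\succeq0$. For such $S$, the inequality $\||X|-|Y|\|_F\le\sqrt2\|X-Y\|_F$ [Araki and Yamagami, 1981] gives $\|U\,\mathrm{diag}(\hat\sigma)U^\top-S\|_F\le\sqrt2\,\varepsilon$.

## 4 Lower Bounds

### 4.1 Logarithmic depth is necessary

For deterministic programs, a logarithmic lower bound follows from the classical difficulty of approximating $|x|$ by polynomials. A randomized program may be arbitrarily wrong on a fraction of the inputs, so it needs a separate argument.

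**Theorem 3.** *Suppose that for every $S\in\mathbb R^{m\times n}$ with $\|S\|\le1$, a matrix program returns $\|S\|_*$ to within $\varepsilon$ with probability at least $9/10$. Then its depth is at least $c\log(m/\varepsilon)-C$, whatever the sizes of its matrices.*

An $\varepsilon$-SVD gives the nuclear norm to within $\sqrt m\,\varepsilon$. For square matrices, the nuclear norm and the entire SVD therefore both cost $\Theta(\log(n/\varepsilon))$ steps. The lower bound counts entrywise products, and it does not cover models with unit-cost comparisons or divisions.

### 4.2 Expansions need exponentially more products

Let $m=n$. An *expansion scheme* builds a matrix $P(S)$ from $I$, $S$ and $S^\top$ by matrix products and linear combinations. Its coefficients may be arbitrary real numbers depending on $h,n,\varepsilon$, but not on $S$. It reports $\operatorname{tr}P(S)$, or a probe estimate with this mean.

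This class includes truncated Taylor and Laguerre series, Paterson–Stockmeyer evaluation, Newton–Schulz iterations with fixed scaling, and all their compositions.

**Theorem 4.** *For every sufficiently small $\varepsilon$ there is a continuously differentiable, 1-Lipschitz penalty $h$ with the following property. Every expansion scheme with $|\operatorname{tr}P(S)-\mathcal R(S)|\le n\varepsilon$ for all $\|S\|\le1$ uses at least $c\,\varepsilon^{-1/6}$ matrix products.*

Theorems 1 and 2 reach the same accuracy with $O(\log(n/\varepsilon))$ products and $n$ scalar evaluations of $h$. They escape the bound because different columns carry different polynomials, and $h$ is applied only to scalars.

## 5 Conclusion

Among branch-free matrix programs, the SVD of a square matrix costs the same as its nuclear norm, up to a constant factor. One program of $O(\log(n/\varepsilon))$ steps therefore serves every generalized LRR, while fixed expansions can require polynomially many products in $1/\varepsilon$. Our constants, including $N_0$, are far too large for practice, and we report no experiments. Finding a version with small constants remains open.

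## References

- N. Amsel, D. Persson, C. Musco, R. Gower. The Polar Express. arXiv:2505.16932, 2025.
- H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 1981.
- J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *Found. Comput. Math.*, 2023.
- B. Beckermann. The condition number of real Vandermonde, Krylov and positive definite Hankel matrices. *Numer. Math.*, 2000.
- M. Ben-Or, L. Eldar. A quasi-random approach to matrix spectral analysis. *ITCS*, 2018.
- D. González-Martínez, S. Liu. SLORR: Simple and efficient in-training low-rank regularization. arXiv:2607.08754, 2026.
- H. Hassanieh, P. Indyk, D. Katabi, E. Price. Nearly optimal sparse Fourier transform. *STOC*, 2012.
- N. Higham. *Functions of Matrices*. SIAM, 2008.
- W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoret. Comput. Sci.*, 1985.
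- A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
- N. Li, Y. Xie, P. Liu, T. Dai, Y. Jiang, S.-T. Xia. Efficient differentiable approximation of generalized low-rank regularization. arXiv:2505.15407, 2025.
- Y. Nakatsukasa, N. Higham. Stable and efficient spectral divide and conquer algorithms for the symmetric eigenvalue decomposition and the SVD. *SIAM J. Sci. Comput.*, 2013.
- M. Paterson, L. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.*, 1973.
- R. Shah. Fast Hermitian diagonalization with nearly optimal precision. *SODA*, 2025.
- M. Wall, D. Neuhauser. Extraction, through filter-diagonalization, of general quantum eigenvalues or classical normal mode frequencies. *J. Chem. Phys.*, 1995.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
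- S. Yang, Z. Wang, O. Balabanov, N. B. Erichson, M. Mahoney. PRISM: Distribution-free adaptive computation of matrix functions for accelerating neural network training. arXiv:2601.22137, 2026.

## Appendix

### A Proofs of the propositions

**Proof of Proposition 1.** The map $\psi(w)=w(3-w^2)/2$ is odd and sends $[0,1]$ into itself. We have
$$\psi(w)\ge\tfrac{11}8w\ \text{ on }[0,\tfrac12],\qquad 1-\psi(w)=\tfrac12(1-w)^2(2+w)\le\tfrac34(1-w)\ \text{ on }[\tfrac12,1].$$
So if $\kappa^2\le|w_0|\le1$, then $O(\log\frac1{\kappa\eta})$ iterations bring $w$ within $\kappa\eta/2$ of $\operatorname{sign}w_0$.

For (a), start from $w_0=\kappa x$ and return $(1+w)/2$.

For (b), iterate $y\leftarrow y(3-xy^2)/2$ from $y_0=\sqrt\kappa$. Then $w=y\sqrt x$ follows $\psi$, starting from $w_0\in[\kappa,1]$.

For (c), let $M$ be the least power of two above $2/(\kappa^2\eta)$, and compute $(I+\mathrm iH/M)^M$ by squaring. For real $|x|\le1/\kappa$,
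$$\big|(1+\mathrm ix/M)^M-e^{\mathrm ix}\big|\le\frac{x^2}{2M}\,e^{x^2/(2M)}\le\eta/2.$$
All intermediate powers have norm at most $e^{1/8}$.

In each case an iteration multiplies a small existing error by at most 3, measured in $w$ or in spectral norm. It adds at most $(N/\kappa)^{O(1)}$ times the size of the perturbations. The total amplification is therefore $(N/(\kappa\eta))^{O(1)}$. ∎

**Proof of Proposition 2.** By Gaussian concentration, $\|G\|_F\le2N$ except with probability $e^{-N^2/2}$. This gives the first two claims.

For the gaps, we use that in SVD coordinates the law of $X=\tilde S$ has density proportional to
$$\exp\Big(-\frac{\|X-S\|_F^2}{2\delta^2}\Big)\prod_{a<b}(\sigma_a^2-\sigma_b^2)\prod_a\sigma_a^{n-m}.$$
The reference measure is Lebesgue measure in $\sigma$ times the invariant measure on the singular vectors. Put $\sigma_{m+1}=0$ and $\alpha=\sqrt\gamma=\delta/N^5$. Fix $i$, and let $\mathcal B$ be the event that $\sigma_i-\sigma_{i+1}<\alpha$ and $\|X-S\|_F\le2N\delta$.

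For an integer $0\le j<N^3$, add $s=j\alpha\le\delta/N^2$ to each of $\sigma_1,\dots,\sigma_i$. This shift preserves the reference measure and decreases no factor in the two products. On $\mathcal B$, it increases $\|X-S\|_F^2$ by at most $4sN^{3/2}\delta+s^2N\le\delta^2$. The image of $\mathcal B$ thus has probability at least $e^{-1/2}\Pr(\mathcal B)$.

The $N^3$ images are disjoint, since the $i$th gap lies in $[j\alpha,(j+1)\alpha)$ on the $j$th image. Hence $\Pr(\mathcal B)\le2N^{-3}$. A union bound over $i$ and the inequality $\lambda_i-\lambda_{i+1}\ge(\sigma_i-\sigma_{i+1})^2$ finish the proof. ∎

**Proof of Proposition 3.** Let $\mu_l=g^\top W^lg$, so that $\mu_{-l}=\overline{\mu_l}$. Since $x(c)=\frac1L\sum_{l<L}e(-lc/L)W^lg$ and $W$ is unitary,
$$E(c)=\mathrm{Re}\sum_{l=0}^{L-1}w_l\,\mu_l\,e(-lc/L),\qquad w_0=\tfrac1L,\quad w_l=\tfrac2L\big(1-\tfrac lL\big)\ \ (l\ge1).$$
The update $B\leftarrow[B,\ W_kB]$ builds each of
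$$B_1=[g,Wg,\dots,W^{N-1}g],\qquad B_2=[g,W^Ng,\dots,W^{N(N-1)}g]$$
in $\log_2N$ iterations. Because $W^\top=W$, we have $(B_1^\top B_2)_{ab}=\mu_{a+Nb}$, with indices starting at 0. One entrywise product gives $M_{ab}=w_{a+Nb}\,\mu_{a+Nb}$.

For $l=a+Nb$ and $c=pN+q$, we have $lc/L\equiv ap/N+aq/L+bq/N\pmod1$. Define constant matrices by $F_{ab}=e(-ab/N)$ and $T_{aq}=e(-aq/L)$. Then $E(pN+q)$ is the $(p,q)$ entry of $\mathrm{Re}\,[F\,(T\circ(MF))]$. ∎

**Proof of Proposition 4.** Almost surely no $\phi_i$ is a multiple of $1/L$ and no energy equals $\tau$. Then $E(c)=\Psi(c/L)$, where
$$\Psi(y)=\sum_i\frac{g_i^2\sin^2(\pi L\phi_i)}{L^2\sin^2\pi(\phi_i-y)}.$$
The phases cut the circle into at most $m$ arcs. On each arc $\Psi$ is convex, so $\{\Psi<\tau\}$ meets the arc in an interval. Hence each arc contains $[(c-1)/L,c/L]$ for at most one marked cell $c$. At most $m$ other such intervals contain a phase. This gives at most $2m$ marks.

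Let $a_{pq}$ indicate that cell $pN+q$ is marked. It is obtained from one comparison, a cyclic shift and an entrywise product. Let $s_{pq}$ count the marks among cells $0,\dots,pN+q$, and put $s^-=s-a$. These arrays come from products with constant matrices. Define
$$P_{jp}=\mathbf 1[s^-_{p,0}<j\le s_{p,N-1}],\qquad Q_{jq}=\mathbf 1[(Ps^-)_{jq}<j\le(Ps)_{jq}].$$
Row $j$ of $P$ and of $Q$ indicate the row and the column of the $j$th mark. Both vanish if there is no such mark. With $\Omega_{pq}=e(-(pN+q)/L)$, we get $\omega_j=\sum_qQ_{jq}(P\Omega)_{jq}$. ∎

**Proof of Proposition 5.** Put $r=N^{-7/6}$ and
$$\Pi(x)=\prod_{k=0}^{K-1}\big(0.61+\tfrac12\cos(2\pi2^kx)\big)>0.$$
A nonempty signed sum of distinct powers of two is never zero. Expanding the product therefore gives $\int_0^1\Pi=\beta$.

Let $\mathcal I_i$ be the event that
$$g_i^2\ge5N^{-1/3},\qquad\min_{l\ne i}|\phi_l-\phi_i|_{\mathbb T}\ge r,\qquad\sum_{l\ne i}\Pi(\phi_l-\phi_i)\le N^2\beta.$$
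The first condition fails with probability at most $1.8N^{-1/6}$. By (3), the second fails with probability at most $4Nr=4N^{-1/6}$. By (3) and Markov's inequality, the third fails with probability at most $2/N$. Hence $\Pr(\mathcal I_i)\ge1-6N^{-1/6}$. Now assume $\mathcal I_i$ and $\|g\|^2\le2N$.

*A mark near $\phi_i$.* We have $|D(x)|\le1/(2L|x|_{\mathbb T})$, and $|D(x)|\ge2/\pi$ when $|x|_{\mathbb T}\le1/(2L)$. The cell nearest to $\phi_i$ thus has energy at least $(20/\pi^2)N^{-1/3}>\tau$.

Take a cell to the left of $\phi_i$, at distance between $r/4$ and $r/2$. It is at least $r/4$ from every phase, so its energy is at most
$$4\|g\|^2/(Lr)^2\le8N^{-2/3}<\tau.$$
Between these two cells there is a marked cell $c_j$, within $r/2$ of $\phi_i$. The phases other than $\phi_i$ contribute at most $\|g\|^2/(Lr)^2\le2N^{-2/3}$ to its energy, while $E(c_j)>N^{-1/3}$.

By (4), line 5 produces $x(c_j)$ in column $j$. Since $\beta\le N^{-2/3}$, the vector $y=\mathrm{nm}(x(c_j))$ satisfies
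$$\|y\|\le1,\qquad|u_i^\top y|^2\ge1-3N^{-1/3}\ge0.95.$$

*Purification.* Let $q_k=y^*W_ky=\sum_l|u_l^\top y|^2e(2^k\phi_l)$. Then $|q_k-e(2^k\phi_i)|\le0.1$ for every $k$. Iteration $k$ of line 6 multiplies the component along $u_l$ by $f_{kl}=\frac12(1+\overline{q_k}\,e(2^k\phi_l))$. We have $|f_{ki}|\ge0.95$, and with $x=\phi_l-\phi_i$,
$$|f_{kl}|^2\le\big(|\cos\pi2^kx|+0.05\big)^2\le0.61+\tfrac12\cos(2\pi2^kx).$$
After $K$ iterations, the component along $u_i$ has squared size at least $0.9^K/2$. The others together have squared size at most $\sum_{l\ne i}\Pi(\phi_l-\phi_i)\le N^2\beta$. The normalized column $z$ therefore satisfies
$$1-|u_i^\top z|^2\le\frac{(N^2+1)\beta}{0.9^K/2}\le3N^2\,0.7^K\le3N^2\gamma^7\le\gamma^6/10,$$
where we used $0.7^{14}<2^{-7}$. ∎

**Proof of Proposition 6.** Put $p_l=|u_l^\top z|^2$ and $\nu=\nu(z)\in[0,2]$. Then
$$\rho(z)=\sum_l(\lambda_l-\nu)^2p_l+\Big(1-\sum_lp_l\Big),$$
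and both terms are nonnegative.

(a) Let $\zeta=\gamma^6/10$. Then $\sum_{l\ne i}p_l\le\zeta$ and $|\nu-\lambda_i|\le2\zeta$. Hence $\rho\le4\zeta^2+4\zeta+\zeta<\gamma^6$.

(b) Since $\sum_lp_l>1/2$, some $i$ has $|\lambda_i-\nu|\le2\gamma^3$. By (2), all other eigenvalues are at least $\gamma/2$ from $\nu$. So $\sum_{l\ne i}p_l\le8\gamma^4$ and $p_i\ge1-9\gamma^4$. The part of $z$ orthogonal to $u_i$ has norm at most $3\gamma^2$, which gives
$$\|zz^*-u_iu_i^\top\|\le9\gamma^4+6\gamma^2+9\gamma^4\le7\gamma^2.\qquad∎$$

### B Proofs of the main theorems

**Proof of Theorem 1.** We first analyze the *ideal* run, which has exact arithmetic and exact primitives.

*The success event.* We require the following conditions. After the first, the probabilities are conditional on an $A$ satisfying (2).

| Condition | Failure probability at most |
|---|---|
| (2) holds | $3N^{-2}$ |
| All 21 Gaussian vectors have squared norm at most $2N$ | $21e^{-N/8}$ |
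| For each $i$, the event $\mathcal I_i$ holds in some round | $N(6N^{-1/6})^{20}$ |
| In each round, every energy is at least $N^{-5}$ from $\tau$ | $40N^{-8/3}$ |
| All $40N$ values $\rho(z)$ are at least $\gamma^6N^{-4}$ from $\tau'$ | $80N^{-3}$ |
| Every $u_i^\top g'$ has magnitude at least $N^{-3}$ | $N^{-2}$ |

The total is $O(N^{-2})$, which is at most $1/N$ for $N\ge N_0$. Assume that all the conditions hold.

*Line 7 without branches.* By Propositions 5 and 6, every accepted candidate belongs to one eigenvalue, and every eigenvalue has an accepted candidate. Let $a_j$ indicate that candidate $j$ is accepted. Let $\nu_j$ be its value of $\nu$ multiplied by $a_j$. Each $\nu_j$ is within $\gamma/8$ of one of $\lambda_1,\dots,\lambda_{m+1}$. Define
$$H_{jl}=\mathbf 1[\nu_l-\nu_j>\gamma/2],\qquad f_j=a_j\,\mathbf 1\Big[\sum_{l<j}(1-H_{jl}-H_{lj})=0\Big],$$
$$\Gamma_{ji}=f_j\,\mathbf 1\Big[1+\sum_lH_{jl}f_l=i\Big].$$
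Then $H_{jl}=1$ exactly when $l$ belongs to a larger eigenvalue than $j$, and this comparison has margin $\gamma/4$. The flag $f_j$ marks the first accepted candidate of each eigenvalue. Multiplying the matrix of candidates by $\Gamma$ gives $[z_1,\dots,z_m]$. All integer tests, here and in Proposition 4, can be written as comparisons with margin $1/2$.

*Accuracy.* Write $\tilde S=\sum_i\sigma_iu_iv_i^\top$, with signs chosen so that $u_i^\top g'>0$. By Proposition 6,
$$\|\mathrm{Re}(z_iz_i^*g')-(u_i^\top g')u_i\|\le7\gamma^2\sqrt{2N}.$$
We use the inequality $\|x/\|x\|-y/\|y\|\|\le2\|x-y\|/\|y\|$, together with $\|\tilde S\|\le5/4$ and $\sigma_i\ge\sqrt\gamma$. This gives
$$\|\hat u_i-u_i\|\le20N^{7/2}\gamma^2,\quad|\hat\sigma_i-\sigma_i|\le25N^{7/2}\gamma^2,\quad\|\hat v_i-v_i\|\le50N^{7/2}\gamma^{3/2}.$$
Since $\sqrt\gamma\le N^{-6}$, each of the three ideal outputs is within $\gamma$ of its target in Frobenius norm.

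*Stability.* Call a number *moderate* if it is at most $\gamma^{-C}$ for an absolute constant $C$. The numbers $N$, $1/\beta$ and $3^K$ are moderate, as are all entries in the ideal run.

The comparisons have the margins listed above. Every argument of $x^{-1/2}$ is at least $\beta$ in line 6, and at least $\min(N^{-6},\gamma)/4$ in line 8. So there is a $\kappa$, with $1/\kappa$ moderate, such that all these arguments have magnitude in $[2\kappa,1/(2\kappa)]$ and $\|2\pi tA\|\le1/\kappa$.

Now perturb the run. Let $\tilde S$, $A$, the matrices $W_0$, the constants and the random numbers carry errors of at most $\eta$ per entry. Let every later step or primitive add a further error of at most $\eta$ per entry. We claim that all errors stay below $\Lambda\eta$ in Frobenius norm, for a moderate $\Lambda$ independent of $\eta$, provided $\Lambda\eta\le\kappa$.

The run consists of a constant number of blocks. It suffices to show that each block turns a small input error $d\ge\eta$ into an error at most moderate times $d$. There are three kinds of block.

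- *A single step or primitive.* A step is linear or bilinear in moderate quantities. A comparison is locally constant, and $x^{-1/2}$ has a moderate derivative on its range.
- *A squaring loop*, for $W_k$ or $\omega_j^{2^k}$. The ideal values have norm at most 1. The errors therefore satisfy $d_{k+1}\le3d_k+O(N)\eta$ as long as $d_k\le1$, and there are at most $K$ iterations.
- *A column loop*, for $B_1$, $B_2$, line 5 or line 6. Each new column is an old column multiplied by one of
$$I,\qquad W_k,\qquad\tfrac12(I+\omega_j^{2^k}W_k),\qquad\tfrac12(I+\overline{y_j^*W_ky_j}\,W_k).$$
These matrices have ideal norm at most 1. They do not depend on the columns being updated, because $Y$ is held fixed in line 6. Their errors are thus at most moderate times $d$. The largest column error then satisfies $d_{k+1}\le2d_k+(\text{moderate})\cdot d$, again over at most $K$ iterations.

This proves the claim.

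*Conclusion.* Take $\eta=\min(\gamma,\kappa)/\Lambda$, so that $1/\eta$ is moderate. By Proposition 1, each of the $O(1)$ primitive calls reaches error $\eta$ with $O(\log(1/\gamma))$ steps and bits. The remaining blocks take $O(K)$ steps.

The computed outputs are then within $2\gamma$ of the exact SVD of $\tilde S$. The singular values of $\tilde S$ are separated from each other and from 0 by more than $4\gamma$: the proof of Proposition 2 gives gaps of at least $\sqrt\gamma$ on the same event. So the $\hat\sigma_i$ are positive and strictly decreasing. Finally, $\|S'-S\|_F\le2\gamma+\varepsilon/4\le\varepsilon$. ∎

**Proof of Theorem 2.** (a) Weyl's inequality gives $|\hat\sigma_i-\sigma_i(S)|\le\varepsilon$. A penalty is nondecreasing and subadditive, so $|h(x)-h(y)|\le h(|x-y|)$.

(b) For any diagonal matrix $\Delta$, (1) gives
$$\|\hat U\Delta\hat V^\top-U\Delta V^\top\|_F\le\varepsilon(2+\varepsilon)\|\Delta\|\le3\varepsilon\|\Delta\|. \tag{5}$$
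The singular values of $S'$ are simple and positive. They are therefore smooth near $S'$, with gradients $u_iv_i^\top$. Hence $\nabla\mathcal R(S')=U\,\mathrm{diag}(h'(\hat\sigma))V^\top$, and (5) applies.

(c) Mirsky's inequality gives $\|X-S'\|_F^2\ge\sum_i(\sigma_i(X)-\hat\sigma_i)^2$. The objective is thus at least the sum of the $m$ scalar minima, and $U\,\mathrm{diag}(p)V^\top$ attains this value. Apply (5) with $0\le p_i\le\hat\sigma_i\le2$. ∎

### C Proofs of the lower bounds

We need a form of the classical two-constants theorem.

**Lemma 1.** *There is an absolute $\theta\in(0,1)$ with the following property. If a polynomial $f$ satisfies $|f|\le1$ on a subset of $[\frac12,1]$ of measure at least $\frac14$, then*
$$\max_{|z|\le1}\log^+|f|\le\theta\max_{|z|\le8}\log^+|f|.$$

*Proof.* We may take the subset $J$ to be closed. Define
$$\Phi(z)=\int_J\log\Big|\frac{64-zw}{8(z-w)}\Big|\,dw.$$
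This function is continuous on $|z|\le8$, harmonic off $J$, and zero on $|z|=8$. It is at most an absolute constant $C_1\ge1$ everywhere, and at least $1/4$ on $|z|\le1$.

Let $M=\max_{|z|\le8}\log^+|f|$. The inequality $\log|f|\le M(1-\Phi/C_1)$ holds on $J$ and on $|z|=8$. By the maximum principle it holds on the whole disc. Take $\theta=1-1/(4C_1)$. ∎

**Proof of Theorem 3.** Let the depth be $k$, and put $\eta=\varepsilon/m$. Fix the randomness and run the program on $S=x[I_m\ \,0]$. The output divided by $m$ is a polynomial $p(x)$ of degree $d\le2^k$. It is correct at $x$ when $|p(x)-|x||\le\eta$.

Let $s$ be the largest integer with $8^{-s}\ge8\eta$. We may assume $s\ge5$. Draw $j$ uniformly from $\{1,\dots,s\}$, and then $x$ uniformly from $I_j=[8^{-j}/2,\,8^{-j}]$. Call $x$ *successful* if $p$ is correct at $0$, $x$ and $-x$. By averaging, some choice of the program's randomness makes $x$ successful with probability at least $0.7$. Fix this choice.

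Call $j$ *good* if successful points fill at least half of $I_j$. Then there are $q\ge0.4s$ good indices $j_1<\dots<j_q$. The polynomial
$$F(x)=\frac{p(x)+p(-x)-2p(0)}{2x}$$
is odd. At every successful point it satisfies $|F(x)-1|\le2\eta/x\le\frac12$. Put $M_j=\max_{|z|\le8^{-j}}\log^+|F(z)/2|$, which is nonincreasing in $j$.

Remez's inequality says that a polynomial of degree $d$ bounded by 1 on half of an interval is bounded by $8^d$ on the whole interval. Bernstein's bound on the growth of a polynomial off an interval then gives $M_{j_1}\le Cd$. By Lemma 1, $M_j\le\theta M_{j-1}$ at every good $j$. Therefore
$$M_{j_{q-1}}\le C\,\theta^{q-2}d.$$

On the other hand, $F(0)=0$, and $F(x)\ge\frac12$ at a successful point $x\le8^{-j_{q-1}}/8$. Schwarz's lemma gives $\max_{|z|\le8^{-j_{q-1}}}|F|\ge4$, so $M_{j_{q-1}}\ge\log2$.

Combining the two bounds gives $2^k\ge d\ge c\,\theta^{-0.4s}$. Since $s=\log_8(m/\varepsilon)-O(1)$, the theorem follows. ∎

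**Proof of Theorem 4.** We use the parameter count of Paterson and Stockmeyer together with Warren's bound on sign patterns.

Let $T$ be the largest integer with $1/(32T^2)>\varepsilon$. Put $h_0(x)=x-x^2/2$ and $\chi(y)=y^2(1-y)^2$. For $b\in\{\pm1\}^T$, define
$$h_b(x)=h_0(x)+\frac{b_j}{2T^2}\,\chi(Tx-j)\qquad\text{on }\Big[\frac jT,\frac{j+1}T\Big],\quad0\le j<T,$$
and extend $h_b$ by a constant for $x\ge1$.

Both $\chi$ and $\chi'$ vanish at 0 and 1, and $|\chi''|\le2$ on $[0,1]$. So $h_b$ is continuously differentiable and concave, with $h_b'(0)=1$ and $h_b'(1)=0$. It is thus a 1-Lipschitz penalty. At the midpoints $x_j$ of the intervals,
$$h_b(x_j)-h_0(x_j)=\frac{b_j}{32T^2}.$$

Suppose that every $h_b$ has a scheme with at most $k$ products. On $S=xI$ a scheme gives $p(x)I$, where $|p-h_b|\le\varepsilon$ on $[0,1]$. Hence $p(x_j)-h_0(x_j)$ has sign $b_j$ for every $j$.

The $i$th product multiplies two linear combinations of $1$, $x$ and the earlier products. The output is one more linear combination. So $p$ is described by $P=k^2+4k+2$ real coefficients. By induction on the products, each $p(x_j)$ is a polynomial of degree at most $2^{k+1}$ in these coefficients.

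Warren [1968] shows that $T\ge P$ polynomials of degree at most $d$ in $P$ variables realize at most $(4edT/P)^P$ sign vectors in $\{\pm1\}^T$. All $2^T$ sign vectors occur here. So either $T<P$, or
$$T/P\le k+1+\log_2(4eT/P).$$
In both cases $T=O((k+1)^3)$. Since $T=\Theta(\varepsilon^{-1/2})$, some $h_b$ requires $k\ge c\,\varepsilon^{-1/6}$. ∎
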